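# THE ASYMPTOTIC COST OF MONOTONICITY IN STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

A stochastic optimization method is monotone if, along almost every trajectory, the true objective values at its accepted points are eventually nonincreasing. This paper asks how accurate such a method can be after $t$ observations.

For convex problems with a nondegenerate minimum and a sixth-moment bound on the noise, a monotone method is constructed whose expected error is at most
$$(4\lambda+o(1))\,\frac{\ln\ln t}{t\,\ln\ln\ln t}.$$
Here $\lambda$ is the *smallest* eigenvalue of the inverse Hessian times the noise covariance. For strongly convex problems with Gaussian noise, neither the order nor the constant can be improved, except on a null set of linear perturbations. For strongly convex objectives with a kink in a known direction, the expected accumulated error can be made of smaller order.

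## THE ASYMPTOTIC COST OF MONOTONICITY IN STOCHASTIC OPTIMIZATION

We study the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=Ef(x,\omega),\tag{$*$}$$
where $F$ is finite and convex and has bounded level sets. An observation at a trial point $x$ uses a new independent copy of $\omega$ and returns a vector $\xi(x,\omega)$ with
$$E\xi(x,\omega)\in\partial F(x),\qquad E|\xi(x,\omega)|^6\le C_0(1+|x|)^6.\tag{1}$$

Trial points are unrestricted. After $t$ observations a method holds an accepted point $X_t$. Its error and accumulated error are
$$\Delta(X_t)=F(X_t)-\min F,\qquad R_t=\sum_{s\le t}\Delta(X_s).$$
The method is *monotone* if, with probability 1, $F(X_{t+1})\le F(X_t)$ for all large $t$. We write $\ln_2=\ln\ln$ and $\ln_3=\ln\ln\ln$.

Chepurnoj [1] obtained this kind of monotonicity by accepting a point only after a test of descent, and by making the tests increasingly accurate. That paper gives convergence without a rate. Our question is how much accuracy must be lost to such tests.

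Without monotonicity, averaged stochastic approximation has error of order $1/t$. The limit law of $t\Delta$ has mean $\frac12\operatorname{tr}(H^{-1}\Sigma)$, where $H$ is the Hessian and $\Sigma$ the noise covariance [2]. The accumulated error, of order $\ln t$, was studied by Lai and Robbins [3].

The closest quantitative work is that of Mhammedi [4]. For bounded losses it makes a learning algorithm monotone with high probability. In the most favorable case this adds a term of order $\ln_2t/t$ to an error bound that is uniform in time. Bousquet et al. [5] treat a different property, monotonicity of the expected risk in classification.

We show that, for mean and accumulated errors, the loss factor at a nondegenerate minimum is smaller than $\ln_2t$ but unbounded. It is $\ln_2t/\ln_3t$, with the constant $4\lambda$ (Theorems 1 and 2). At a kink the factor in the accumulated error can fall to $\sqrt{\ln_2t}$ (Theorem 3). The lower bounds are proved for Gaussian noise. All rates are asymptotic, and no practical efficiency is claimed.

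The following informal calculation explains the answer. Take a point with error $h^2/2$, displaced from the solution in the least noisy direction. From $t$ observations its error is estimated with standard deviation $h\sqrt{\lambda/t}$. To make only finitely many mistakes, the tests need a margin of $\sqrt{2\ln_2t}$ standard deviations. So the point can be exchanged for a much better one only when its error is about $4\lambda\ln_2t/t$.

By then it has contributed $4\lambda\ln_2t$ to $R_t$. Its successor can be kept until $t$ has grown by a factor of almost $\ln_2t$, so about $\ln t/\ln_3t$ exchanges occur.

The algorithm therefore moves each candidate slightly away from the estimated solution, in the direction in which the *next* descent is easiest to verify. Deliberate worsening of the output is also used, in another form, in [5]. The selection rule in Step 1 is from [6], and sampling subgradients on a segment is used in [7].

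We use the following notation:

- $X^*$ is the solution set, and $|v|_A^2=v^TAv$;
- $k$ numbers the stages, $y_k$ is the candidate of stage $k$, and $x_k$ is the point held after it;
- $\ell=\ell_k=\ln k$ and $L=L_k=\ln_2k$;
- $a\simeq b$ means $a=b(1+O(1/L))$;
- $c$ and $C$ are positive constants that may depend on the problem.

The problem is called *regular* if there are a point $x^*$, positive definite matrices $H,\Sigma$ and $\alpha\in(0,1]$ such that, for $x$ near $x^*$ and all $g\in\partial F(x)$,
$$|g-H(x-x^*)|\le C|x-x^*|^{1+\alpha},\qquad \|\operatorname{Cov}\xi(x,\omega)-\Sigma\|\le C|x-x^*|^\alpha.\tag{2}$$
We then put $\lambda=\min_{v\ne0}|v|_\Sigma^2/|v|_H^2$. Integration and convexity give
$$\Delta(x)=\tfrac12|x-x^*|_H^2\bigl(1+O(|x-x^*|^\alpha)\bigr),\qquad \Delta(x)\ge c\min\{|x-x^*|,|x-x^*|^2\},\tag{3}$$
the first near $x^*$ and the second everywhere.

### DESCRIPTION OF ALGORITHM 1

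Let $\varphi(u)=1$ for $u\le3$ and $\varphi(u)=\max\{1,\ln_2u-\sqrt{\ln_2u}\}$ for $u>3$. This function is nondecreasing. Draw $U$ once, uniformly on $[0,1]$, and put
$$T(u)=\exp\int_0^u\varphi,\qquad t_k=\lceil T(k+U)\rceil .$$
Uniformly in $U$,
$$t_k\ge e^k,\qquad \ln t_k\sim kL,\qquad t_{k+1}/t_k\sim\ell e^{-\sqrt L}.\tag{4}$$

Stage $k>k_0$ uses observations $t_{k-1}+1,\dots,t_k$. The integer $k_0$ is so large that $L\ge1$ and at least $t_k/2$ observations remain for Step 4. The initial point is $x_{k_0}=0$, and $X_t=x_k$ for $t_k\le t<t_{k+1}$.

**Step 1** Make $q=\lceil L^2\rceil$ independent runs, each of $\lfloor t_k/L^3\rfloor$ steps, of
$$z^1=0,\qquad z^{s+1}=z^s-\rho_s\xi(z^s,\omega^s),\qquad \rho_s=\ln_3(s+16)/s.$$
Among the closed balls that are centered at an end point and contain more than half of the end points, take a smallest one. Let $m$ be its center. If $|m|>k$, replace $m$ by $0$.

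**Step 2** Take $\lceil\sqrt{t_k}\rceil$ observations at $m$ and at each point $m+e_i/k$, where $e_1,\dots,e_n$ are the coordinate vectors. Let $\hat\Sigma$ be the sample mean of $\xi\xi^T$ at $m$. Let $\hat H$ be the symmetric part of the matrix whose $i$-th column is $k$ times the sample mean at $m+e_i/k$.

**Step 3** If $\hat H$ is positive definite, let $v$ minimize $|v|^2_{\hat\Sigma}$ subject to $|v|_{\hat H}=1$, and let $\hat\lambda$ be the minimum. Draw $W$ uniformly in the unit ball and put
$$h=(1+L^{-1/2})\sqrt{8\hat\lambda\ell/t_{k+1}},\qquad y_k=m+hv+W/\sqrt{t_k}.$$
Omit the term $hv$ if $\hat H$ is not positive definite or $|hv|>1/k$.

**Step 4** Let $d=x_{k-1}-y_k$, and let $N$ be the number of remaining observations. With independent $\tau^s$ uniform on $[0,1]$, compute
$$D^s=\langle\xi(y_k+\tau^sd,\omega^s),d\rangle,\qquad \bar D=\frac1N\sum_{s=1}^ND^s,\qquad S^2=\frac1N\sum_{s=1}^N(D^s)^2.$$

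**Step 5** Put $\gamma=\sqrt{2\ell(1+1/L)}$. If $\bar D>\gamma(S+|d|/k)/\sqrt N$, accept the candidate: $x_k=y_k$. Otherwise put $x_k=x_{k-1}$. Pass to stage $k+1$.

### THEOREM 1

*Let $F$ be convex with bounded level sets, and let (1) hold.*

*(a) Algorithm 1 is monotone, and $\Delta(X_t)\to0$ with probability 1. Given $p>0$, one can choose $k_0=k_0(n,C_0,p)$ so that, with probability at least $1-p$, the value $F(X_t)$ never increases.*

*(b) If the problem is regular, then*
$$\limsup_{t\to\infty}\frac{t\ln_3t}{\ln_2t}\,E\Delta(X_t)\le4\lambda,\qquad \limsup_{t\to\infty}\frac{\ln_3t}{\ln t\,\ln_2t}\,R_t\le4\lambda\quad\text{a.s.}$$

PROOF We condition on $U$ until the final part of the proof. All estimates are uniform in $U$. Note that $N\simeq t_k$ and $|x_{k-1}|,|y_k|\le k+2$.

Given everything before Step 4, the $D^s$ are independent and identically distributed. Integration along the segment shows that their mean is $F(x_{k-1})-F(y_k)$. Let $\varepsilon$ be $\bar D$ minus this mean, and let $\sigma^2$ be their second moment. Call the test *reliable* if
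$$|S-\sigma|\le\frac{|d|}{2k},\qquad|\varepsilon|\le\frac{\gamma}{\sqrt N}\Bigl(\sigma+\frac{|d|}{2k}\Bigr).$$
Call it *accurate* if the same holds with $\gamma/L$ in place of $\gamma$.

**STATEMENT 1** Given everything before Step 4, the test is unreliable with probability at most $\pi_k=C(k^{-2}+k^{-1-1/L})$, where $C$ depends only on $C_0$. It is inaccurate with probability at most $Ck^{-2}+2e^{-\ell/L^2}$. A reliable test accepts only if $F(y_k)<F(x_{k-1})$, and rejects only if
$$F(x_{k-1})-F(y_k)\le C|d|\,(1+|x_{k-1}|+|y_k|)\sqrt{\ell/t_k}.\tag{5}$$

We may assume $d\ne0$. For $r\le6$ we have $E|D^s|^r\le C(k|d|)^r$. By Chebyshev's inequality, $|S^2-\sigma^2|>|d|^2/(4k^2)$ has probability at most $Ck^8/N$. This controls $|S-\sigma|$.

If the standard deviation of $D^s$ is at most $|d|/k^2$, Chebyshev's inequality shows that either bound on $\varepsilon$ fails with probability at most $C/k^2$. Otherwise the Berry–Esseen theorem gives, for all $z>0$,
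$$P(|\varepsilon|>z\sigma/\sqrt N)\le2e^{-z^2/2}+Ck^9/\sqrt N.$$
Since $N$ grows at least exponentially in $k$, the probability bounds follow.

In a reliable test the threshold of Step 5 is at least $|\varepsilon|$, and the threshold plus $|\varepsilon|$ is at most $2\gamma(\sigma+|d|/k)/\sqrt N$. Together with (1), this proves Statement 1.

Since $\sum\pi_k<\infty$, almost surely all but finitely many tests are reliable. This gives monotonicity. The last assertion of (a) follows by requiring $\sum_{k>k_0}\pi_k\le p$.

**STATEMENT 2** The recursion in Step 1, continued indefinitely, converges almost surely to a point of $X^*$. In the regular case $|z^s-x^*|^2/\rho_s$ is bounded in probability.

For any $x^*\in X^*$, (1) gives
$$E\bigl(|z^{s+1}-x^*|^2\mid z^s\bigr)\le(1+C\rho_s^2)|z^s-x^*|^2-2\rho_s\Delta(z^s)+C\rho_s^2.$$
Here $\sum\rho_s^2<\infty$ and $\sum\rho_s=\infty$. By the Robbins–Siegmund theorem [8], $|z^s-x^*|$ converges and $\sum\rho_s\Delta(z^s)<\infty$ almost surely. Thus some limit point belongs to $X^*$. The distances converge simultaneously for a countable dense subset of $X^*$, hence for all of $X^*$. So $z^s$ converges to that limit point.

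In the regular case fix $R$ and put $V_s=\rho_s^{-1}E(|z^s-x^*|^2;\ \max_{i\le s}|z^i|\le R)$. By (3), for large $s$,
$$V_{s+1}\le(1+1/s)\bigl((1-c\rho_s)V_s+C\rho_s\bigr)\le(1-c\rho_s/2)V_s+2C\rho_s.$$
Hence $V_s$ is bounded. Since $P(\sup_s|z^s|>R)\to0$ as $R\to\infty$, Statement 2 is proved.

Fix $\eta>0$. For large $k$, all $q$ end points lie within $\eta$ of $X^*$ with probability at least $2^{-q}\ge1/k$. These events are independent, so infinitely many occur. Therefore $\liminf\Delta(y_k)=0$ almost surely. By (5), $\Delta(x_k)\le\Delta(y_k)+o(1)$, and monotonicity completes the proof of (a).

From now on the problem is regular and $k$ is large. Call stage $k$ *good* if its test is accurate and
$$|m-x^*|\le L^3/\sqrt{t_k},\qquad\|\hat H-H\|+\|\hat\Sigma-\Sigma\|\le1/L.$$
Put $\delta_k=4\lambda(1+L^{-1/2})^2\ell/t_{k+1}$.

**STATEMENT 3** Given the earlier stages, stage $k$ is good with probability at least $1-\ell^{-10}$. At a good stage:

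(i) $\Delta(y_k)\simeq\delta_k$ and $|y_k-x^*|_\Sigma^2\simeq2\lambda\delta_k$;

(ii) rejection implies $|x_{k-1}-x^*|\le C\sqrt{\ell/t_k}$;

(iii) $y_k$ is accepted if stage $k-1$ was good and accepted $y_{k-1}$.

At the end of a run, $\rho_s\sim L^4/t_k$. By Statement 2, each end point lies within $L^3/(3\sqrt{t_k})$ of $x^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability $e^{-L^2/8}$. The selected ball then has radius at most $2L^3/(3\sqrt{t_k})$ and contains one of these points. This gives the bound on $m$.

For such $m$, (2) shows that $\hat H$ and $\hat\Sigma$ have bias $O(k^{-\alpha})$. Their entries have variance $O(k^2/\sqrt{t_k})$. Chebyshev's inequality and Statement 1 now give the probability bound.

At a good stage $\hat\lambda\simeq\lambda$, $|v|_H^2\simeq1$ and $|v|_\Sigma^2\simeq\lambda$, and the term $hv$ is present. By (4),
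$$|y_k-x^*-hv|/h=O(L^3e^{-\sqrt L/2})=o(1/L).$$
With (3), this proves (i).

For (ii), put $r=|x_{k-1}-x^*|\le Ck$ and $\eta=\sqrt{\ell/t_k}$. By (3), (5) and (i),
$$c\min\{r,r^2\}\le C\eta^2+C(r+\eta)(1+r)\eta.$$
Since $k\eta\to0$, this excludes $r\ge1$, and then gives $r\le C\eta$.

For (iii), note that $\delta_k/\delta_{k-1}=\ell^{-1+o(1)}$. Applying (i) to both stages and using (2), we obtain
$$F(x_{k-1})-F(y_k)\simeq\delta_{k-1},\qquad\sigma^2\simeq|d|_\Sigma^2\simeq2\lambda\delta_{k-1}.$$
The threshold of Step 5 is therefore
$$\gamma(S+|d|/k)/\sqrt N\simeq\sqrt{4\lambda\delta_{k-1}\ell/t_k}\simeq\delta_{k-1}/(1+L^{-1/2}).$$
Accuracy gives $\varepsilon=O(\delta_{k-1}/L)$, so $\bar D\simeq\delta_{k-1}$ exceeds the threshold. Statement 3 is proved.

**STATEMENT 4** Let $c_k=t_{k+1}\Delta(x_k)$ and $a_k=4\lambda\ell(1+3L^{-1/2})$. Then $E(c_k-a_k)_+\le C/\ell$.

By the Cauchy–Schwarz inequality it suffices to prove
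$$P(c_k>a_k)\le C\ell^{-6},\qquad Ec_k^2\le C\ell^4.\tag{6}$$

Suppose that stages $k-14,\dots,k$ are good. If one of them accepts, then stage $k$ accepts by (iii), and $c_k\le a_k$ by (i). Otherwise $x_k$ is the initial point or some $y_j$ with $j\le k-15$, and by (ii) it lies within $C\sqrt{\ell/t_k}$ of $x^*$.

For the initial point and large $k$, this forces $x^*=0$ and $c_k=0$. For the candidates, the term $W$ gives $P(|y_j-x^*|\le r)\le r\sqrt{t_j}$. The remaining case thus has probability at most
$$C\sum_{j\le k-15}\sqrt{\ell t_j/t_k}=\ell^{-7+o(1)}.$$
This proves the first bound in (6).

Let $B$ be the event that $y_k$ is accepted although $\Delta(y_k)>2\Delta(x_{k-1})$. By (i) and (ii),
$$\Delta(x_k)^2\le C\ell^2/t_k^2+4\Delta(x_{k-1})^2\,\mathbf 1\{\text{stage }k\text{ is not good}\}+\Delta(y_k)^2\,\mathbf 1_B.$$
On $B$ we have $\varepsilon>\Delta(y_k)/2$. Condition on everything before Step 4, and suppose $\Delta(y_k)>2\Delta(x_{k-1})$. There are two cases.

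- If $\Delta(y_k)\le1$, both points lie in a fixed compact set and $|d|^2\le C\Delta(y_k)$. Then $E\varepsilon^4\le C\Delta(y_k)^2/N^2$.
- If $\Delta(y_k)>1$, we use $E\varepsilon^6\le Ck^{12}/N^3$.

In both cases Markov's inequality gives $\Delta(y_k)^2P(B)\le C/N^2$. Consequently $u_k=t_k^2E\Delta(x_k)^2$ satisfies
$$u_k\le C\ell^2+4\ell^{-10}(t_k/t_{k-1})^2u_{k-1}\le C\ell^2+u_{k-1}/2.$$
Hence $u_k\le C\ell^2$, and (4) gives the second bound in (6). Statement 4 is proved.

Now write $t=T(u)$. Then $\ln u\sim\ln_2t$, $\varphi(u)\sim\ln_3t$ and $u\sim\ln t/\ln_3t$. We have $X_t=x_k$ with $k=\lfloor u-U\rfloor$. The variable $V=k+1+U-u$ is uniform on $(0,1]$, and $t_{k+1}\ge te^{V\varphi(u)}$. Averaging Statement 4 over $U$ gives
$$E\Delta(X_t)\le(4\lambda+o(1))\frac{\ln u}{t}\,Ee^{-V\varphi(u)}\le(4\lambda+o(1))\frac{\ln u}{t\,\varphi(u)}.$$

Finally, the series $\sum(c_k-a_k)_+/(k\ln k)$ has finite expectation. By Kronecker's lemma, almost surely
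$$R_t\le C+\sum_{k\le u}c_k\le(4\lambda+o(1))\,u\ln u.$$
Theorem 1 is proved.

We turn to lower bounds for arbitrary methods. Fix a finite $\mu$-strongly convex function $F_0$ on $\mathbb R^n$ and a positive definite matrix $\Sigma$. For $\theta\in\mathbb R^n$ consider
$$f(x,\omega)=F_0(x)-\langle\omega,x\rangle,\qquad\omega\sim N(\theta,\Sigma).\tag{7}$$
The objective is $F_\theta=F_0-\langle\theta,\cdot\rangle$. Its minimizer $x(\theta)$ is a Lipschitz function of $\theta$.

The method may know $F_0$ and $\Sigma$, and $X_t$ may be any measurable function of $\omega^1,\dots,\omega^t$ and of an independent randomization. This includes methods that sample function values, as in [1]. An exceptional set of $\theta$ cannot be avoided, since a method may guess a particular solution.

### THEOREM 2

*Fix any method for the problems (7). For Lebesgue almost every $\theta$, the following holds almost surely on the event that $F_\theta(X_t)$ is eventually nonincreasing.*

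*(a) If the problem with parameter $\theta$ is regular, with constant $\lambda$, then*
$$\liminf_{t\to\infty}\frac{\ln_3t}{\ln t\,\ln_2t}\,R_t\ge4\lambda.$$

*(b) If $x(\cdot)$ has a nonzero derivative at $\theta$, then*
$$\liminf_{t\to\infty}\frac{R_t}{\ln t\,\sqrt{\ln_2t}}>0.$$

For a monotone method, (a), Fatou's lemma and summation over $t$ give
$$\limsup_{t\to\infty}\frac{t\ln_3t}{\ln_2t}\,E\Delta(X_t)\ge4\lambda.$$
Taking $F_0(x)=\frac12|x|_H^2$ shows that both bounds of Theorem 1(b) are sharp for every positive definite $H$ and $\Sigma$.

PROOF Give $\theta$ the distribution $N(0,\Sigma)$. By Fubini's theorem it suffices to argue almost surely under the joint law. Realize $\omega^1+\dots+\omega^t$ as $Y(t)$, where $Y(t)-t\theta$ is a Brownian motion with covariance $\Sigma$, independent of $\theta$. Given $Y$ on $[0,t]$, the law of $\theta$ is $N(Y(t)/(t+1),\Sigma/(t+1))$.

Fix a rational $Q>1$. Let $\mathcal G_j$ be generated by the randomization and by $Y$ on $[0,Q^j-1]$. Put
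$$\hat\theta_j=E(\theta\mid\mathcal G_j),\qquad Z_j=Q^{j/2}\Sigma^{-1/2}(\theta-\hat\theta_j).$$
Then $Z_j$ is standard normal and independent of $\mathcal G_j$. For each integer $M\ge1$,
$$Z_j=Z_j^M+Q^{-M/2}Z_{j+M},\qquad Z_j^M=Q^{j/2}\Sigma^{-1/2}(\hat\theta_{j+M}-\hat\theta_j).$$
The vector $Z_j^M$ is $\mathcal G_{j+M}$-measurable, is independent of $\mathcal G_j$, and has law $N(0,(1-Q^{-M})I)$. The Gaussian sequence $(Z_j)$ has covariances $Q^{-|i-j|/2}I$, so it is stationary and ergodic.

Write
$$w_j=X_{\lfloor Q^j-1\rfloor},\quad\Delta_j=\Delta(w_j),\quad d_j=w_j-w_{j-1},\quad r_j=Q^{j/2}|w_j-x(\theta)|.$$

**STATEMENT 5** For each $\beta\in(0,1)$ there is $\kappa<1$ with the following property. Almost surely on the monotonicity event, all but $O(J^\kappa)$ indices $j\le J$ satisfy
$$\Delta_{j-1}-\Delta_j\ge\beta\sqrt{2\ln j}\;Q^{-j/2}|d_j|_\Sigma.\tag{8}$$

Only indices with $d_j\ne0$ matter. Since $F_\theta$ is affine in $\theta$,
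$$Q^{j/2}(\Delta_{j-1}-\Delta_j)/|d_j|_\Sigma=b_j+\langle u_j,Z_j\rangle,$$
where the number $b_j$ and the unit vector $u_j$ are $\mathcal G_j$-measurable. Put $s_j=\sqrt{2\ln j}$. Choose $\eta>0$, then $M$ and $\kappa_1$, so that
$$2Q^{-M/2}\le\eta,\qquad(\beta+2\eta)^2/(1-Q^{-M})<\kappa_1<1.$$

Call $j$ *risky* if $d_j\neq 0$ and $b_j\le(\beta+\eta)s_j$. Let $A_j\in\mathcal G_{j+M}$ be the event that $j$ is risky and $\langle u_j,Z_j^M\rangle<-(\beta+2\eta)s_j$. For large risky $j$, the Gaussian tail gives $P(A_j\mid\mathcal G_j)\ge j^{-\kappa_1}$.

Almost surely $|Z_{j+M}|\le2s_j$ for all large $j$, and then $A_j$ implies $\Delta_j>\Delta_{j-1}$. On the monotonicity event only finitely many $A_j$ can therefore occur.

By Lévy's conditional Borel–Cantelli lemma, adapted events occur infinitely often almost surely where the sum of their conditional probabilities diverges. Applied to each residue class modulo $M$, it gives $\sum_{j\text{ risky}}j^{-\kappa_1}<\infty$. So there are $O(J^{\kappa_1})$ risky indices up to $J$.

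Any other index violating (8) has $\langle u_j,Z_j\rangle<-\eta s_j$, an event of probability at most $j^{-\eta^2}$. The sum of $j^{-1+\eta^2/2}$ over these indices has finite expectation. Their number up to $J$ is thus $O(J^{1-\eta^2/2})$. Statement 5 is proved.

**STATEMENT 6** Almost surely, if $x(\cdot)$ has a nonzero derivative at $\theta$, then the upper density of $\{j:r_j\le\delta\}$ tends to $0$ as $\delta\to0$.

Fix a coordinate $i$, a rational vector $a\ne0$ and a rational $\delta>0$. Let $b'_j$ be the $i$-th coordinate of $Q^{j/2}(w_j-x(\hat\theta_j))$, which is $\mathcal G_j$-measurable. If $Q^{-M}\le1/2$, then
$$P\bigl(|b'_j-\langle a,Z_j^M\rangle|\le4\delta\mid\mathcal G_j\bigr)\le5\delta/|a|.$$
The strong law for bounded martingale differences, applied in each residue class, bounds the upper density of these events by $5\delta/|a|$. By ergodicity, the density of the indices with $|a|Q^{-M/2}|Z_{j+M}|>\delta$ tends to $0$ as $M\to\infty$. Hence, almost surely and for all $i,a,\delta$, the set
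$$\{j:|b'_j-\langle a,Z_j\rangle|\le3\delta\}$$
has upper density at most $5\delta/|a|$.

Suppose the derivative is nonzero. Since $\hat\theta_j\to\theta$, there are $i$ and $a^*\ne0$ such that the $i$-th coordinate of $Q^{j/2}(w_j-x(\theta))$ equals $b'_j-\langle a^*,Z_j\rangle+o(|Z_j|)$. Choose $a$ with $|a-a^*|\le\delta^2$. Every large $j$ with $r_j\le\delta$ and $|Z_j|\le1/\delta$ belongs to the set above. The required upper density is therefore at most $5\delta/|a|+P(|Z_0|>1/\delta)$. Statement 6 is proved.

The rest of the proof is deterministic. Fix an eventually monotone trajectory on which Statements 5 and 6 hold for all rational $Q$ and $\beta$. Define $J$ by $Q^J\le t+1<Q^{J+1}$, and put
$$\Lambda=\ln J,\qquad c_j=Q^j\Delta_j,\qquad\Gamma_J=(1-1/Q)\sum_{j=1}^Jc_j.$$
Then $J\ln Q\sim\ln t$, $\Lambda\sim\ln_2t$ and $c_j\ge\mu r_j^2/2$. Monotonicity and summation by parts give
$$R_t\ge(1-o(1))\Gamma_J-O(1),\qquad\Gamma_J\ge Q^{-1}\sum_{j=1}^JQ^j(\Delta_{j-1}-\Delta_j)-\Delta_0.\tag{9}$$
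Only finitely many terms of the last series are negative.

In either part of the theorem we may assume that the lower limit is finite, and let $t$ run through a sequence attaining it. Then $\Gamma_J=O(J\Lambda/\ln\Lambda)$. In particular $\Delta_j\to0$ and $w_j\to x(\theta)$.

*Part (a).* Since $\theta'-\theta\in\partial F_\theta(x(\theta'))$, condition (2) shows that $x(\cdot)$ has derivative $H^{-1}$ at $\theta$. Fix a small $\eta>0$. By Statement 6 there is $\delta>0$ such that $\{j:c_j<\delta\}$ has upper density less than $\eta$. Only $o(J)$ indices $j\le J$ have $c_j>\eta\Lambda$. So at least $(1-2\eta)J$ indices satisfy
$$\delta\le c_j\le\eta\Lambda.$$

Split $\{1,\dots,J\}$ into maximal intervals on which $w_j$ is constant. Within an interval $c_j$ is multiplied by $Q$ at each step. Each interval therefore contains at most $(1+o(1))\ln\Lambda/\ln Q$ of these indices, and at least $(1-3\eta)J\ln Q/\ln\Lambda$ intervals contain one.

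Take the first index $j$ of each such interval. Discard those with $j\le J/\Lambda$ and those violating (8). At least $(1-4\eta)J\ln Q/\ln\Lambda$ indices remain. Each has $d_j\ne0$, $c_j\le\eta\Lambda$ and $\ln j\sim\Lambda$.

Integrate (2) along the segment from $w_j$ to $w_{j-1}$. By convexity of the norm and (3),
$$\Delta_{j-1}-\Delta_j\le(1+o(1))\,\frac{\sqrt{2\Delta_{j-1}}+\sqrt{2\Delta_j}}{2}\,|d_j|_H.$$
Comparing this with (8), and using $|d_j|_\Sigma\ge\sqrt\lambda\,|d_j|_H$, we find
$$G_j:=\sqrt{Q^j\Delta_{j-1}}+\sqrt{c_j}\ge(2\beta-o(1))\sqrt{\lambda\Lambda}.$$
For every remaining index, therefore,
$$Q^j(\Delta_{j-1}-\Delta_j)=G_j(G_j-2\sqrt{c_j})\ge\bigl(4\beta^2\lambda-4\sqrt{\lambda\eta}-o(1)\bigr)\Lambda.$$
By (9), the lower limit in (a) is at least $Q^{-1}(1-4\eta)(4\beta^2\lambda-4\sqrt{\lambda\eta})$. Let $\eta\to0$, $\beta\to1$ and $Q\to1$.

*Part (b).* Let $\mathcal E$ consist of the indices $j\le J$ that violate (8) or satisfy $j\le\sqrt J$. We have $\sum_{j\le J}r_j^2=O(J\Lambda)$. By Statement 5 and the Cauchy–Schwarz inequality, $r_J+\sum_{j\in\mathcal E}r_{j-1}=o(J)$.

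The triangle inequality gives $Q^{j/2}|d_j|\ge\sqrt Q\,r_{j-1}-r_j$. Summing and using Statement 6, we obtain
$$\sum_{j\le J,\ j\notin\mathcal E}Q^{j/2}|d_j|\ge(\sqrt Q-1)\sum_{j<J}r_j-o(J)\ge cJ.$$
Now (8) and (9) give $\Gamma_J\ge cJ\sqrt\Lambda$. Theorem 2 is proved.

The smaller order in (b) is attained for some nondifferentiable objectives. Suppose that $x^*$ lies in a known closed ball $\mathcal B$, and that for a known unit vector $v$ and some $c>0$,
$$\Delta(x)+\Delta(x+hv)\ge ch\qquad(x\in\mathcal B,\ 0<h\le1).\tag{10}$$
Thus $F$ has a kink in the direction $v$. A very short displacement along $v$ creates a loss that can later be removed with little sampling noise.

### DESCRIPTION OF ALGORITHM 2

Let $F$ be $\mu$-strongly convex with $\mu$ known. Put $t_k=2^k$, $k_0=16$ and $x_{k_0}=0$.

**Step 1** Use $M=t_k/4$ observations for the stochastic subgradient method projected on $\mathcal B$, with steps $2/(\mu(s+1))$. Let $m_k$ be the average of its iterates with weights proportional to $s$. By [9], $E\Delta(m_k)\le2G^2/(\mu(M+1))$, where $G^2$ bounds $E|\xi|^2$ on $\mathcal B$.

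**Step 2** Put $h_k=\sqrt\ell/t_k$ and $y_k=m_k+h_kv$.

**Step 3** Perform Steps 4 and 5 of Algorithm 1 with $N=t_k/4$.

### THEOREM 3

*Let $F$ be $\mu$-strongly convex, and let (1) and (10) hold, with $\mu$, $\mathcal B$ and $v$ known. Then Algorithm 2 is monotone and*
$$ER_t=O\bigl(\ln t\,\sqrt{\ln_2t}\bigr).$$

PROOF All points lie in a fixed bounded set and $N$ grows exponentially. So Statement 1 remains valid, with constants depending also on $\mathcal B$, and the method is monotone.

Put $P_k=1+t_k\Delta(m_k)$, so that $EP_k\le C$. Local Lipschitz continuity and strong convexity give
$$t_k\Delta(y_k)\le C\sqrt\ell\,P_k,\qquad t_k|y_k-x^*|^2\le CP_k.$$
Let $\Psi(x)=|x-x^*|^2/\Delta(x)\le2/\mu$, with $\Psi(x^*)=0$. If $\Delta(m_k)\le ch_k/2$, then (10) gives $\Delta(y_k)\ge ch_k/2$. Otherwise $P_k\ge c\sqrt\ell/2$. In both cases
$$\Psi(y_k)\le CP_k/\sqrt\ell.\tag{11}$$

If a reliable test rejects, then (5) gives
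$$\Delta(x_k)\le\Delta(y_k)+C|y_k-x^*|\sqrt{\ell/t_k}+C\sqrt{\Delta(x_k)\Psi(x_k)\ell/t_k}.$$
The last term is at most $\Delta(x_k)/2+C\Psi(x_k)\ell/t_k$. Put $c_k=t_k\Delta(x_k)$, and let $I_k$ indicate an unreliable test. Whatever the outcome of the test,
$$c_k\le C\sqrt\ell\,P_k+C\ell\,\Psi(x_k)+2c_{k-1}I_k.$$

Split the stages $k_0<k\le K$ into intervals during which one point is held. On each interval $c_k$ doubles at every step, so its sum is at most twice its last term. Each candidate is held during at most one interval. Hence
$$\sum_kc_k\le C\sqrt{\ln K}\sum_kP_k+C\ln K\Bigl(1+\sum_k\Psi(y_k)\Bigr)+4\sum_kc_{k-1}I_k.$$

Take expectations. We have $E(c_{k-1}I_k)\le\pi_kEc_{k-1}$, and $\pi_k\le1/8$ for large $k$. The last sum can therefore be absorbed into the left side, up to a constant. By (11), $E\sum_{k\le K}c_k=O(K\sqrt{\ln K})$. Since $R_t\le C+\sum_{2^k\le t}c_k$, Theorem 3 is proved.

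For an example, take $n\ge2$ and $F_0(x)=\frac12|x|^2+|\langle e_n,x\rangle|$ in (7). Let $\theta$ lie in a known bounded set, with $|\langle e_n,\theta\rangle|<1$. Then (10) holds with $v=e_n$ and $c=1-|\langle e_n,\theta\rangle|$. The solution $x(\theta)$ is the projection of $\theta$ on the hyperplane orthogonal to $e_n$, so its derivative is nonzero. By Theorem 2(b) and Fatou's lemma, the order in Theorem 3 is optimal for almost every such $\theta$. The best constant in this case is not determined here.
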